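# A sharp condition on the $f$-divergence for separability of ordinal quasi-symmetry under marginal moment equality

Claude

*Autonomous unpublished manuscript*

## Abstract

For multi-way tables with the same ordinal categories, complete symmetry is the intersection of the ordinal quasi-symmetry model based on $f$-divergence and the marginal moment equality model. Under symmetry, its likelihood ratio statistic is asymptotically the sum of the other two. This paper determines when the assumption of symmetry can be weakened to marginal moment equality. Let $f$ be three times continuously differentiable with $f''>0$, normalized by $f'(1)=0$ and $f''(1)=1$, and allow fitted zeros. We prove that the ratio of the sum to the statistic for symmetry tends to one for every asymmetric table with equal marginal moments, of any size, if and only if $\log x\le f'(x)\le x-1$ for all $x>0$. The Kullback–Leibler and Pearson divergences are therefore the two extreme cases. For every such $f$, we obtain the exact worst-case discrepancy per observation over all table sizes. It is infinite for the Hellinger, reverse Kullback–Leibler and Jensen–Shannon divergences. The same condition governs computation. For data with equal marginal moments, the deviance of the model has a closed form when the condition holds. Otherwise it is NP-hard to compute, for seven categories with suitable scores and a growing number of responses.

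## 1 Introduction

Repeated ordinal responses are commonly summarized in a contingency table whose variables share one classification. A first question about such a table is whether the responses are exchangeable. When they are not, the analyst wants to know whether the cause is a shift in the margins or some other asymmetry. Decompositions of the symmetry model are designed to tell these causes apart.

The artificial data in Table 1 show that they need not do so. The three marginal distributions are identical, and the classical ordinal quasi-symmetry model estimates no shift. Its analogue based on the reverse Kullback–Leibler divergence finds a shift, with a likelihood ratio statistic above 16.7 on two degrees of freedom (Section 5.1).

**Table 1.** Artificial data with identical marginal distributions. The columns give $(X_2,X_3)$.

| $X_1$ | (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) | (3,1) | (3,2) | (3,3) |
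|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 100 |
| 2 | 100 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| 3 | 0 | 0 | 0 | 0 | 100 | 0 | 0 | 0 | 0 |

Consider responses $X_1,\dots,X_T$ with $r$ categories and known scores $u_1\le\dots\le u_r$, where $u_1<u_r$. The cell $\mathbf i=(i_1,\dots,i_T)$ has probability $\pi_{\mathbf i}$ and score vector $\mathbf u_{\mathbf i}=(u_{i_1},\dots,u_{i_T})^\top$. We call the set of permutations of $\mathbf i$ its *orbit*, and write $\pi^S_{\mathbf i}$ for the average of $\boldsymbol\pi$ over that orbit.

The *complete symmetry* (S) model states that $\boldsymbol\pi=\boldsymbol\pi^S$. The *marginal homogeneity* (MH) model states that the $X_t$ have a common distribution. The weaker *marginal moment equality* (ME) model states that the scores $u_{X_t}$ have a common mean. For a strictly convex $f$ with derivative $F$, the *ordinal quasi-symmetry model based on $f$-divergence* (OQS[$f$]) is
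$$
\pi_{\mathbf i}=\pi^S_{\mathbf i}F^{-1}(\boldsymbol\beta^\top\mathbf u_{\mathbf i}+\psi_{\mathbf i}),
$$
where $\psi_{\mathbf i}$ is constant on orbits. The choice $f(x)=x\log x$ gives the classical OQS model (Agresti, 2010).

Decompositions of the S model go back to Caussinus (1965), and Bhapkar and Darroch (1990) treated multi-way tables. Kateri and Agresti (2007) introduced the OQS[$f$] model for $T=2$. Saigusa et al. (2015) for $T=2$, and Okahara and Tahata (2024a) for general $T$, showed that S is the intersection of OQS[$f$] and ME. They also proved that these hypotheses are separable in the sense of Aitchison (1962). That is, under S, the likelihood ratio statistics for a sample of size $n$ satisfy
$$
\Delta_n:=G^2(\mathrm S)-G^2(\mathrm{OQS}[f])-G^2(\mathrm{ME})=o_p(1).
$$
Okahara and Tahata (2024b) extended the construction to second moments.

Away from S, Okahara and Tahata (2024a) examined by simulation whether
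$$
\frac{G^2(\mathrm{OQS}[f])+G^2(\mathrm{ME})}{G^2(\mathrm S)}\longrightarrow1\quad\text{in probability}.\tag{1}
$$
The Hellinger, reverse Kullback–Leibler and Jensen–Shannon divergences behaved there much like the Kullback–Leibler divergence. The case where ME holds but S fails is of particular interest, because $G^2(\mathrm S\mid\mathrm{OQS}[f])=G^2(\mathrm S)-G^2(\mathrm{OQS}[f])$ is used as a conditional test of ME.

For the classical OQS model, the likelihood equations show that data satisfying ME receive a symmetric fit. Rosenblum and van der Laan (2009) established related robustness properties for tests based on misspecified regression models. Kateri et al. (2015) studied quasi-symmetry models that interpolate between the Kullback–Leibler and Pearson cases. To our knowledge, the divergences that guarantee a symmetric fit have not been characterized.

This paper makes three contributions, under the smoothness assumption, normalization and convention on fitted zeros stated in Section 2. First, we find the exact supremum of the limit of $\Delta_n/(2n)$ over ME tables of all sizes. Second, we show that (1) holds for all asymmetric ME tables if and only if
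$$
\log x\le F(x)\le x-1\qquad(x>0).\tag{C}
$$
Third, we show that whenever (C) fails, computing $G^2(\mathrm{OQS}[f])$ is NP-hard for suitable fixed scores and growing $T$, even for data that satisfy ME exactly.

Section 2 describes the likelihood. Section 3 derives the supremum and condition (C). Section 4 applies them to the test statistics. Section 5 gives examples, Section 6 treats computation, and Section 7 concludes.

## 2 Likelihood of ordinal quasi-symmetry based on $f$-divergence

Throughout, $f$ is three times continuously differentiable on $(0,\infty)$ and $f''>0$. An increasing affine transformation of $F$ does not change the model, so we assume $F(1)=0$ and $F'(1)=1$.

Let $I=(F(0+),F(\infty))$ and put $g=F^{-1}$ on $I$. Set $g=0$ to the left of $I$ and $g=\infty$ to its right. When $F(0+)$ is finite, this convention admits fitted zeros, as minimization of the $f$-divergence over nonnegative tables requires. Otherwise it does not affect the model. Put $h=\log g$ and $a=-F''(1)$. Then
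$$
g(y)=1+y+\tfrac a2y^2+o(y^2),\qquad h(y)=y+\tfrac{a-1}2y^2+o(y^2).\tag{2}
$$

The power divergence of Cressie and Read (1984) has $F(x)=(x^\lambda-1)/\lambda$ and $a=1-\lambda$. The values $\lambda=1,0,-1/2,-1$ give the Pearson, Kullback–Leibler, Hellinger and reverse Kullback–Leibler divergences. The Jensen–Shannon divergence has $F(x)=2\log\{2x/(1+x)\}$ and $a=3/2$.

Fix $\boldsymbol\beta\in\mathbb R^T$. By continuity and monotonicity, each orbit has exactly one constant $\psi_{\mathbf i}$ for which the numbers
$$
w_{\mathbf i}=g(\boldsymbol\beta^\top\mathbf u_{\mathbf i}+\psi_{\mathbf i})
$$
have average one on that orbit. We will use the following observation several times.

**(N)** Suppose that the values $\boldsymbol\beta^\top\mathbf u_{\mathbf i}$ on an orbit lie in a fixed compact subset of $(-\infty,F(\infty))$, and vanish except on a fraction $\varepsilon$ of the cells. Then $\psi_{\mathbf i}=O(\varepsilon)$ as $\varepsilon\to0$.

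Indeed, for $\psi$ near zero the orbit average is $g(\psi)+O(\varepsilon)$.

Define
$$
\ell(\boldsymbol\beta;\boldsymbol\pi)=\sum_{\pi_{\mathbf i}>0}\pi_{\mathbf i}\log w_{\mathbf i},\qquad
\Lambda(\boldsymbol\pi)=\sup_{\boldsymbol\beta}\ell(\boldsymbol\beta;\boldsymbol\pi),\qquad
K(\boldsymbol\pi)=\sum_{\pi_{\mathbf i}>0}\pi_{\mathbf i}\log\frac{\pi_{\mathbf i}}{\pi^S_{\mathbf i}}.
$$
We have $0\le\Lambda\le K\le\log T!$. The equality $\Lambda(\boldsymbol\pi)=0$ means that the symmetric table $\boldsymbol\pi^S$ is a best OQS[$f$] approximation to $\boldsymbol\pi$ in likelihood.

Let $\mathbf p$ be the table of sample proportions, and define each $G^2$ through the supremum of the multinomial likelihood. The OQS[$f$] tables are the products of a symmetric probability table and $(w_{\mathbf i})$. For every $\boldsymbol\beta$, the best symmetric factor is $\mathbf p^S$. Hence the log-likelihood gained over the S model is $n\Lambda(\mathbf p)$.

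Let $\mathcal V$ be the space of vectors whose coordinates sum to zero, and let $\mathbf x_{\mathbf i}$ be the orthogonal projection of $\mathbf u_{\mathbf i}$ on $\mathcal V$. Replacing $\mathbf u_{\mathbf i}$ by $\mathbf x_{\mathbf i}$, or adding a constant to all $\beta_t$, changes only $\psi_{\mathbf i}$. The vectors $\mathbf x_{\mathbf i}$ span $\mathcal V$ and average to zero on each orbit. Put
$$
\boldsymbol\mu(\boldsymbol\pi)=\sum\pi_{\mathbf i}\mathbf x_{\mathbf i},\qquad
\Sigma(\boldsymbol\pi)=\sum\pi_{\mathbf i}\mathbf x_{\mathbf i}\mathbf x_{\mathbf i}^\top,\qquad
\sigma^2=\frac{\operatorname{tr}\Sigma(\boldsymbol\pi)}{T-1}.
$$
The ME model is the equation $\boldsymbol\mu=\mathbf0$.

When the $\mathbf x_{\mathbf i}$ are used, (2) and the implicit function theorem show that $\psi_{\mathbf i}$ is $-a/2$ times the orbit average of $(\boldsymbol\beta^\top\mathbf x_{\mathbf i})^2$, up to $o(\|\boldsymbol\beta\|^2)$. The matrix $\Sigma(\boldsymbol\pi^S)$ is permutation invariant and has the same trace as $\Sigma(\boldsymbol\pi)$. It therefore acts on $\mathcal V$ as multiplication by $\sigma^2$. Substituting into the expansion of $h$ completes the proof of the following lemma.

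**Lemma 1.** *We have $G^2(\mathrm S)=2nK(\mathbf p)$ and $G^2(\mathrm S\mid\mathrm{OQS}[f])=2n\Lambda(\mathbf p)$. For fixed $T$, $r$ and scores, as $\boldsymbol\beta\to\mathbf0$ in $\mathcal V$,*
$$
\ell(\boldsymbol\beta;\boldsymbol\pi)=\boldsymbol\beta^\top\boldsymbol\mu-\tfrac12\left\{(1-a)\boldsymbol\beta^\top\Sigma\boldsymbol\beta+a\sigma^2\|\boldsymbol\beta\|^2\right\}+o(\|\boldsymbol\beta\|^2)\tag{3}
$$
*uniformly in $\boldsymbol\pi$.*

## 3 Necessary and sufficient condition for a symmetric fit

This section determines how large $\Lambda$ can be under the ME model. Define
$$
\Gamma(f)=\sup\{\mathrm E\log Y:\ \mathrm EF(Y)\le\mathrm EF(Z),\ \mathrm EZ=1\},
$$
where $Y$ and $Z$ are positive random variables with finitely many values.

We begin with the upper bound. Let $\boldsymbol\pi$ satisfy ME, and let $\ell(\boldsymbol\beta;\boldsymbol\pi)>-\infty$. Write $w_{\mathbf i}=g(\boldsymbol\beta^\top\mathbf x_{\mathbf i}+\psi_{\mathbf i})$. Let $Y$ and $Z$ be the values of $w_{\mathbf i}$ when $\mathbf i$ is drawn from $\boldsymbol\pi$ and from $\boldsymbol\pi^S$, respectively. Then $Y>0$ and $\mathrm EZ=1$. Both tables satisfy ME and have the same orbit totals, so
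$$
\mathrm EF(Y)=\sum\pi_{\mathbf i}\psi_{\mathbf i}=\sum\pi^S_{\mathbf i}(\boldsymbol\beta^\top\mathbf x_{\mathbf i}+\psi_{\mathbf i})\le\mathrm EF(Z).
$$
Here $F(0)=F(0+)$, which is finite if $Z$ can vanish. In that case, replace $Y$ by $(1-\varepsilon)Y$, and then $Z$ by $(1-\varepsilon')Z+\varepsilon'$ with $\varepsilon'$ small enough to preserve the inequality. Letting $\varepsilon\to0$, we obtain $\ell(\boldsymbol\beta;\boldsymbol\pi)=\mathrm E\log Y\le\Gamma(f)$ in all cases.

We next construct MH tables that approach this bound. Take an admissible pair $(Y,Z)$ and $\varepsilon>0$. After multiplying $Y$ by a constant at least one, we may assume $\mathrm EF(Y)=\mathrm EF(Z)$.

Approximate $F(Y)$ and $F(Z)$ by variables with rational values and probabilities. Shift the first by a small rational number so that their means agree, and let $1/\delta$ be a large common denominator of the values. This gives integer-valued variables $\xi,\zeta$ and a small constant $\psi_0$ such that
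$$
\mathrm E\xi=\mathrm E\zeta,\qquad \mathrm Eg(\delta\zeta+\psi_0)=1,\qquad \mathrm Eh(\delta\xi+\psi_0)>\mathrm E\log Y-\varepsilon.
$$
All these arguments of $g$ and $h$, and also $\pm\delta$, lie in $I$.

Use a sufficiently long interval of integers as both categories and scores. For arbitrarily large $T$, there is a list of $T-1$ integers whose empirical distribution is that of $\zeta$. Let $(\zeta_2,\dots,\zeta_T)$ be a uniform random permutation of this list, independent of $\xi$. Add the distributions of
$$
(k+\xi,\ k+\zeta_2,\dots,k+\zeta_T)\qquad(k=1,\dots,R)\tag{4}
$$
to obtain a table of total mass $R$.

Its last $T-1$ margins coincide. At category $j$, the first margin exceeds them by $e(j)-e(j-R)$, where $e(j)=\Pr(\xi<j)-\Pr(\zeta<j)$. The function $e$ has finite support and sum $\mathrm E\zeta-\mathrm E\xi=0$. Thus both $e$ and $-e$ are nonnegative combinations of differences of adjacent unit masses. We can therefore make all margins equal by adding mass to cells $(j,j',\dots,j')$ with $|j-j'|=1$. The total added mass $C$ does not depend on $R$ or $T$. Division by $R+C$ gives an MH table $\boldsymbol\pi$.

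Take $\boldsymbol\beta=(\delta,0,\dots,0)^\top$. For a cell (4) with a given value of $\xi$, we have $w_{\mathbf i}=g(\delta\xi+\psi)$, where
$$
T^{-1}g(\delta\xi+\psi)+(1-T^{-1})\,\mathrm Eg(\delta\zeta+\psi)=1.
$$
Hence $\psi\to\psi_0$ as $T\to\infty$. On the added cells, (N) gives $\log w_{\mathbf i}\to h(\pm\delta)$, after $\delta j'$ is absorbed in $\psi_{\mathbf i}$. Consequently
$$
\lim_{T\to\infty}\ell(\boldsymbol\beta;\boldsymbol\pi)=\frac{R\,\mathrm Eh(\delta\xi+\psi_0)+O(1)}{R+C}.
$$
Letting $R\to\infty$ and $\varepsilon\to0$ proves the following theorem.

**Theorem 1.** *The supremum of $\Lambda(\boldsymbol\pi)$ over all $T$, $r$, scores and ME tables equals $\Gamma(f)$. It is unchanged if only MH tables with equally spaced scores are allowed.*

Suppose that $F$ is bounded above. Take $Z=1$, and let $Y$ equal $x$ with a small fixed probability and $1/2$ otherwise. Letting $x\to\infty$ gives $\Gamma(f)=\infty$. This covers the Jensen–Shannon divergence and all $\lambda<0$. For $\lambda>1$, a two-valued $Z$ that equals $x$ with probability $1/(2x)$ has $\mathrm EF(Z)\to\infty$, so again $\Gamma(f)=\infty$.

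In contrast, under (C) every admissible pair satisfies
$$
\mathrm E\log Y\le\mathrm EF(Y)\le\mathrm EF(Z)\le\mathrm EZ-1=0.
$$
Thus $\Gamma(f)=0$.

We now show that (C) is necessary even when $r$ and the scores are fixed. Use only the two extreme categories, with their scores rescaled to 0 and 1. A cell is then identified with the set of positions that have score 1. For an integer $m\ge1$, put
$$
\Psi_1(y)=h(y)+m\,h(-y/m),\qquad \Psi_2(y)=1-g(y)+m\{1-g(-y/m)\}.\tag{5}
$$
As $m\to\infty$, these tend to $h(y)-y$ and $1+y-g(y)$.

Suppose first that $F(x)<\log x$ for some $x$. With $y=F(x)$, we have $\Psi_1(y)>0$ for a large $m$. Give equal probability to the cell $B=\{1,\dots,m\}$ and to the complements of the singletons $\{t\}$, $t\in B$. Every position belongs to exactly $m$ of these cells, so MH holds. Set $\beta_t=y/m$ on $B$ and $\beta_t=0$ elsewhere. Apply (N), absorbing $y$ in $\psi_{\mathbf i}$ on the orbit of the complements. As $T\to\infty$, the sum of $\log w_{\mathbf i}$ over the chosen cells tends to $\Psi_1(y)>0$.

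Suppose next that $F\ge\log$ everywhere, but $F(x)>x-1$ for some $x$. Then $F(\infty)=\infty$, and $\Psi_2(y)>0$ for $y=F(x)$ and a large $m$. Give equal probability to $B=\{1,\dots,m+1\}$ and to all singletons outside $B$. Again MH holds. Set $\beta_1=y$, $\beta_2=\dots=\beta_{m+1}=-y/m$, and $\beta_t=0$ elsewhere. By (N), $\log w_B\to0$, and the constant $\psi$ of the orbit of singletons is $O(1/T)$. The normalization of that orbit reads
$$
(T-m-1)\{g(\psi)-1\}=1-g(y+\psi)+m\{1-g(-y/m+\psi)\}.
$$
Therefore the sum of $\log w_{\mathbf i}$ over the chosen cells tends to $\Psi_2(y)>0$.

In both cases $\Lambda>0$ for large $T$, which proves the next theorem.

**Theorem 2.** *Fix $r\ge2$ and the scores. The following statements are equivalent.*

1. *Condition (C) holds.*
2. *For every $T$, every ME table has $\Lambda(\boldsymbol\pi)=0$.*
3. *For every $T$, every MH table has $\Lambda(\boldsymbol\pi)=0$.*

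For $x\ne1$, the function $(x^\lambda-1)/\lambda$ is strictly increasing in $\lambda$. A power divergence therefore satisfies (C) exactly when $0\le\lambda\le1$.

## 4 Goodness-of-fit test

Fix an ME table $\boldsymbol\pi$ and let $n\to\infty$ under multinomial sampling. Since $\boldsymbol\pi$ belongs to the ME model,
$$
0\le G^2(\mathrm{ME})\le2n\sum p_{\mathbf i}\log(p_{\mathbf i}/\pi_{\mathbf i})=O_p(1).
$$
On the relatively open set of tables with the same support as $\boldsymbol\pi$, the function $\Lambda$ is a bounded supremum of linear functions. It is thus convex and continuous there. Almost surely, $\mathbf p$ eventually lies in that set and converges to $\boldsymbol\pi$. By Lemma 1, $\Delta_n/(2n)\to\Lambda(\boldsymbol\pi)$ and $G^2(\mathrm S)/(2n)\to K(\boldsymbol\pi)$ in probability.

More can be said when (C) holds and all cells of $\boldsymbol\pi$ are positive. Put $\phi(w)=\log w-w+1$. Then
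$$
-\phi(w)\ge\tfrac13\min(|\log w|,|\log w|^2).
$$
Subtracting a small constant $c>0$ from every cell of $\boldsymbol\pi$ leaves a multiple of an ME table. Theorem 2 and the identity $\sum(w_{\mathbf i}-1)=0$ give
$$
\ell(\boldsymbol\beta;\boldsymbol\pi)\le c\sum\log w_{\mathbf i}=c\sum\phi(w_{\mathbf i}).
$$
Suppose that $\mathbf p$ is positive and $\ell(\boldsymbol\beta;\mathbf p)\ge0$. Then $W=\max|\log w_{\mathbf i}|$ is finite, and
$$
0\le-\tfrac c3\min(W,W^2)+W\|\mathbf p-\boldsymbol\pi\|_1.
$$
Thus $W=O_p(n^{-1/2})$, uniformly over such $\boldsymbol\beta$. Since $\boldsymbol\beta^\top\mathbf x_{\mathbf i}$ is $F(w_{\mathbf i})$ minus its orbit average, all such $\boldsymbol\beta\in\mathcal V$ are $O_p(n^{-1/2})$. We may therefore find the global maximum from (3).

Condition (C) implies $0\le a\le1$. Hence $\Sigma$ and $Q=(1-a)\Sigma+a\sigma^2\mathrm{Id}$ are positive definite on $\mathcal V$. With inverses taken on $\mathcal V$, we obtain
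$$
G^2(\mathrm S\mid\mathrm{OQS}[f])=n\,\boldsymbol\mu(\mathbf p)^\top Q^{-1}\boldsymbol\mu(\mathbf p)+o_p(1).
$$
The equivalence of likelihood ratio and Wald statistics under a true hypothesis (Rao, 1973, Sec. 6e.3) gives
$$
G^2(\mathrm{ME})=n\,\boldsymbol\mu(\mathbf p)^\top\Sigma^{-1}\boldsymbol\mu(\mathbf p)+o_p(1).
$$
Finally, $\sqrt n\,\boldsymbol\mu(\mathbf p)$ is asymptotically $N(\mathbf0,\Sigma)$. Diagonalizing $\Sigma$ and recalling Theorem 2, we arrive at the following result.

**Theorem 3.** *Let $\boldsymbol\pi$ be a fixed ME table.*

*(a) We have $\Delta_n/(2n)\to\Lambda(\boldsymbol\pi)$ in probability. If $\boldsymbol\pi$ is not symmetric, the ratio in (1) tends to $1-\Lambda(\boldsymbol\pi)/K(\boldsymbol\pi)$. Consequently, for any given $r$ and scores, (1) holds for all $T$ and all asymmetric ME tables if and only if (C) holds.*

*(b) Suppose that (C) holds and $\boldsymbol\pi$ is positive. Let $\kappa_1,\dots,\kappa_{T-1}$ be the eigenvalues of $\Sigma/\sigma^2$ on $\mathcal V$. Then*
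$$
\Delta_n\ \xrightarrow{\ d\ }\ \sum_{j=1}^{T-1}\frac{a(\kappa_j-1)}{(1-a)\kappa_j+a}\,Z_j^2,
$$
*where the $Z_j$ are independent standard normal variables.*

Weighted chi-squared limits are familiar for misspecified models (Foutz and Srivastava, 1977). The role of (C) is to keep the global maximum near $\boldsymbol\beta=\mathbf0$. When $\Lambda(\boldsymbol\pi)>0$, the conditional test instead rejects the true ME hypothesis with probability tending to one, for any fixed critical value.

Under S, all $\kappa_j$ equal one and the limit in (b) is zero. Okahara and Tahata (2024a) remark that the assumption of S can be dropped for $f(x)=x\log x$. For positive ME tables, this is correct in the sense of (1). The stronger statement $\Delta_n=o_p(1)$ holds for that divergence only when all $\kappa_j=1$.

## 5 Examples

This section shows that failure occurs in small tables and under ordinary serial dependence, and that it can be almost complete. We use the scores $u_i=i$.

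### 5.1 Example 1

Consider Table 1 with $F(x)=1-1/x$ and $\boldsymbol\beta=(1,0,0)^\top$. For an observed cell $(i,j,j)$ with ratio $w$, the other two cells of its orbit have ratio $(3-w)/2$. Thus
$$
\frac2{3-w}-\frac1w=i-j.
$$
This gives $w=\sqrt3$ for $(2,1,1)$ and $(3,2,2)$, and $w=(9-\sqrt{57})/4$ for $(1,3,3)$. Although $G^2(\mathrm{MH})=0$, we have
$$
G^2(\mathrm S\mid\mathrm{OQS}[f])\ge200\log\frac{3(9-\sqrt{57})}4>16.7.
$$

### 5.2 Example 2

Draw $X_1$ from a positive distribution on the categories. Each later response repeats its predecessor with probability $\rho\in(0,1)$, and is otherwise drawn afresh from the same distribution. The resulting table is positive and satisfies MH. The scores have correlations $\rho^{|s-t|}$.

Consider the linear trend $\beta_t=t-(T+1)/2$, and let $\bar\rho$ be the average of $\rho^{|s-t|}$ over $s\ne t$. For $a>1$, expansion (3) shows that $\Lambda(\boldsymbol\pi)>0$ whenever
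$$
\kappa:=\frac{\boldsymbol\beta^\top\Sigma\boldsymbol\beta}{\sigma^2\|\boldsymbol\beta\|^2}
=\frac{\sum_{s,t}\beta_s\beta_t\rho^{|s-t|}}{(1-\bar\rho)\sum_t\beta_t^2}>\frac a{a-1}.
$$
At each fixed lag $k$, we have $\sum\beta_t\beta_{t+k}/\sum\beta_t^2\to1$ as $T\to\infty$. Dominated convergence gives $\kappa\to(1+\rho)/(1-\rho)$. Hence (1) fails for all large $T$ if $\rho>1/(2a-1)$. This bound is $1/2$ for the Hellinger and Jensen–Shannon divergences, and $1/3$ for the reverse Kullback–Leibler divergence.

For fixed $T$, the average of $|s-t|$ over $s\ne t$ is $(T+1)/3$, and
$$
-\sum_{s,t}\beta_s\beta_t|s-t|=\frac{T^2+1}5\sum_t\beta_t^2.
$$
Thus $\kappa\to3(T^2+1)/\{5(T+1)\}$ as $\rho\to1$. This limit exceeds 2 at $T=4$ and exceeds 3 at $T=6$. For $\rho$ near one, four responses therefore suffice for the reverse Kullback–Leibler divergence, and six for the other two. These models then report time effects in a stationary sequence.

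### 5.3 Example 3

Fix $T\ge2$ and a power divergence with $\lambda<0$. For $r>T$, let $\boldsymbol\pi$ be uniform on the $r$ cells $(k+1,\dots,k+T)$, with entries reduced modulo $r$ to $\{1,\dots,r\}$. This table satisfies MH. Its cells lie in different orbits of size $T!$, so $K(\boldsymbol\pi)=\log T!$.

Take $\boldsymbol\beta=b(1,\dots,T)^\top$ with $b>0$. All but $T-1$ of the occupied cells have increasing entries. By the rearrangement inequality, each increasing cell has an argument of $g$ larger by at least $b$ than every other cell of its orbit. Those other cells have $w_{\mathbf i}\le g(F(T!)-b)$. Hence the increasing cells have $w_{\mathbf i}\to T!$ as $b\to\infty$, uniformly in $r$.

Every orbit contains a nonnegative argument, and its arguments differ by at most $bT^2r$. The remaining $T-1$ cells therefore satisfy
$$
\log w_{\mathbf i}\ge-|\lambda|^{-1}\log(1+|\lambda|bT^2r).
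$$
Their total probability is $(T-1)/r$. Letting $r\to\infty$ and then $b\to\infty$, we obtain $\Lambda(\boldsymbol\pi)/K(\boldsymbol\pi)\to1$. The limit of the ratio in (1) can thus be arbitrarily close to zero.

For $\lambda>1$ and $T\ge3$, let $X_1$ and $X_2$ be independent and uniform, and let $X_2=\dots=X_T$. The direction $(0,1,-1,0,\dots,0)^\top$ lies in the kernel of $\Sigma$. Since $a<0$, (3) gives $\Lambda>0$. Therefore, for each fixed $T\ge3$, a power divergence satisfies (1) for all $r$ and all asymmetric ME tables if and only if $0\le\lambda\le1$.

## 6 Computation of the likelihood ratio statistic

Under (C), data satisfying ME have $G^2(\mathrm{OQS}[f])=G^2(\mathrm S)$. This section assumes that (C) fails and encodes a maximum cut problem in such data.

Let $\operatorname{cut}(\mathcal G)$ be the largest number of edges joining the two parts of a partition of the vertices of a graph $\mathcal G$. We use the following result of Berman and Karpinski (1999). For some fixed positive relative error, it is NP-hard to approximate $\operatorname{cut}(\mathcal G)$ on graphs of maximum degree three. We may assume that there are no isolated vertices.

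### 6.1 A function with two maxima

As in Section 3, there are $y_0$, $m$ and $\Psi\in\{\Psi_1,\Psi_2\}$ such that $y_0,-y_0/m\in I$ and $\Psi(y_0)>0$. If $a\notin[0,1]$, we choose $m=1$. By (2), this is possible with a small $y_0$, using $\Psi_1$ when $a>1$ and $\Psi_2$ when $a<0$.

Choose a small rational $\eta>0$ such that $dy_0\in I$ for every $d$ in
$$
D=\{1,\ -1/m,\ 1+\eta,\ -(1+\eta)/m\}.
$$
On the open interval $J=\{y:dy\in I\text{ for all }d\in D\}$, put $P(y)=-\sum_d\phi(g(dy))$. This function is positive away from zero, and $P''(0)>0$. For $c>0$, we can write
$$
\Phi(y):=\Psi(y)-cP(y)=\sum_{d\in D}\left[\alpha_dh(dy)-c_d\{g(dy)-1\}\right].
$$
Each $\alpha_d$ and $c_d$ is $c$ plus a nonnegative integer, and $\sum_dd(\alpha_d-c_d)=0$.

Each function $\alpha_d\log w-c_d(w-1)$ is at most $C_1-C_2|\log w|$ for some positive constants $C_1,C_2$. Hence $\Phi$ tends to $-\infty$ at both ends of $J$. It has a maximum $\Phi^*$, attained on a compact set $M\subset J$.

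If $a\notin[0,1]$, take $c$ so small that $\Phi(y_0)>0$. Since $\Phi$ is even and $\Phi(0)=0$, the set $M$ contains $v$ and $-v$ for some $v\ne0$.

If $a\in[0,1]$, then $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)\le0$. Thus $\limsup\Psi/P\le0$ at zero. The same holds at the ends of $J$, because $\Psi-cP\to-\infty$ there for every $c>0$. So $\Psi/P$ attains a positive maximum at some $v\ne0$. Take $c$ equal to this maximum. Then $M$ contains $0$ and $v$.

At every point of $M$, the equation $\Phi'(y)=0$ reads
$$
\pm\{h'(y)-h'(-y/m)\}=\sum_dc_d\,d\,h'(dy)\{g(dy)-1\},
$$
where the sign on the left depends only on the choice of $\Psi$. The right side has the sign of $y$, so it is not constant on $M$. Hence there is $b\in\{1,-1/m\}$ for which $h'(by)$ is not constant on $M$. Put
$$
\omega=(\max M-\min M)\left\{\max_{y\in M}h'(by)-\min_{y\in M}h'(by)\right\}>0.
$$

### 6.2 Construction of the table

Choose a small rational $q>0$ such that $(1+\eta)^{-1}+mq<1$ and $by\pm qz\in I$ for all $y,z\in M\cup\{0\}$. We use the seven scores $D\cup\{0,q,-q\}$.

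Replace each edge of $\mathcal G$ by two opposite arcs. Assign a position to each vertex and each arc, and call these $N$ positions *active*. Add *inactive* positions until $T=N^2$. Note that $\operatorname{cut}(\mathcal G)\ge N/8$, because some cut contains half of the edges.

For a small rational $\varepsilon\le\alpha_b/12$, assign weights to cells as follows. All unspecified scores are zero.

1. For each position $t$ and each $d\in D$, the cell with score $d$ at $t$ receives weight $\alpha_d$ if $t$ is active, and $c_d$ otherwise.
2. For each arc $e=(s,t)$, move weight $\varepsilon$ from the cell with $b$ at $s$ to the cell with $b$ at $s$ and $q$ at $e$. Also move weight $\varepsilon$ from the cell with $b$ at $t$ to the cell with $b$ at $t$ and $-q$ at $e$.

Each vertex meets at most six arcs, so the weights remain positive. The weighted total score at every position is $\sum_ddc_d$. Thus ME holds.

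Let $L(\boldsymbol\beta)$ be the weighted sum of $\log w_{\mathbf i}$. Write $w_{t,d}=g(d\beta_t+\psi_d)$ for the cells in step 1. Since $\sum_t(w_{t,d}-1)=0$ for each $d$,
$$
L=\sum_{t\text{ active}}\Phi_t+\sum_{t\text{ inactive}}\sum_dc_d\phi(w_{t,d})+\varepsilon\sum_eE_e.\tag{6}
$$
Here $\Phi_t=\sum_d[\alpha_d\log w_{t,d}-c_d(w_{t,d}-1)]$, and $\varepsilon E_e$ is the change made by the two moves for $e$.

If all the constants $\psi$ were zero, we would have $\Phi_t=\Phi(\beta_t)$ and $E_e=E(\beta_s,\beta_t,\beta_e)$, where
$$
E(y,y',z)=h(by+qz)-h(by)+h(by'-qz)-h(by').
$$
Let $E^*$ be the maximum of $\sum_eE(\beta_s,\beta_t,\beta_e)$ when all active coordinates lie in $M$.

Uniformly on $M^3$, we have $E=qz\{h'(by)-h'(by')\}+O(q^2)$. Maximizing the leading term over the two arc coordinates of an edge gives
$$
q(\max M-\min M)\,|h'(b\beta_s)-h'(b\beta_t)|.
$$
The sum over edges is convex in the values $h'(b\beta_s)$, so it has a maximum at which each of them takes one of its two extreme values. Therefore
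$$
E^*=q\omega\operatorname{cut}(\mathcal G)+O(q^2N).\tag{7}
$$

### 6.3 Bounds for the maximized likelihood

Fix $q$. We show that, for every sufficiently small fixed $\varepsilon$, as $N\to\infty$,
$$
-O(1)\le\sup L-N\Phi^*-\varepsilon E^*\le\varepsilon q^2N+o(N).\tag{8}
$$
All estimates below are uniform in the graph.

For the lower bound, choose the active coordinates to attain $E^*$ and set the others to zero. By (N), the constants $\psi$ of all occupied orbits are $O(1/N)$. Each active term and each arc term in (6) then differs by $O(1/N)$ from its value at $\psi=0$. Each inactive term is $O(1/N^2)$. This gives the lower bound.

For the upper bound, it suffices to consider $\boldsymbol\beta$ with $L(\boldsymbol\beta)\ge L(\mathbf0)=0$. We first control the constants $\psi$. A cell with two nonzero scores has $w_{\mathbf i}\le T^2$. The active terms remain bounded above after the weights in step 2 are removed. Hence (6) gives
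$$
-\sum_{t\text{ inactive}}\sum_dc_d\phi(w_{t,d})=O(N\log N)=o(T).
$$
All but $o(T)$ positions therefore have $w_{t,d}=1+o(1)$ for every $d$. Add a constant to $\boldsymbol\beta$ so that one of these positions has $\beta_t=0$. Then every $\psi_d$ is $o(1)$, and $\beta_t=o(1)$ at all but $o(T)$ positions. In an orbit with two nonzero scores, a fraction $1-o(1)$ of the cells has argument $\psi+o(1)$. The normalization of that orbit forces $\psi\le o(1)$.

We next bound the arc terms for arbitrary values of the active coordinates. Let $d=(1+\eta)b$, and let $d'\in\{1,-1/m\}$ have the sign of $\pm q$. The argument $b\beta_s\pm q\beta_e+\psi$ is a convex combination of $d\beta_s+\psi_d$, $d'\beta_e+\psi_{d'}$ and a number that is at most $o(1)$. The first two weights are $(1+\eta)^{-1}$ and $q/|d'|$, whose sum is less than one. For large $N$, the ratio of this cell is thus at most $\max(w_{s,d},w_{e,d'},2)$. Since $|\log w_{t,d}|$ is bounded by a decreasing affine function of $\Phi_t$, there is a constant $C_3$ such that
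$$
E_e\le C_3\Big\{1+\sum_{k\in\{s,t,e\}}(\Phi^*-\Phi_k)_+\Big\}\qquad(e=(s,t)).\tag{9}
$$

Round each active coordinate $\beta_k$ to a nearest point $\beta_k^*$ of $M$, and put $E_e^*=E(\beta_s^*,\beta_t^*,\beta_e^*)$. Call $k$ *good* if $|\beta_k-\beta_k^*|\le\tau$, and *bad* otherwise. By continuity and the bounds on $\psi$, we can fix $\tau>0$ so that, for large $N$:

- $\Phi_k$ is bounded at good positions;
- $E_e\le E_e^*+q^2$ whenever all three positions of the arc are good.

As a function of $\beta_k$ and $(\psi_d)$, the term $\Phi_k$ is continuous into $[-\infty,\infty)$. It tends to $-\infty$ as $|\beta_k|\to\infty$, uniformly for bounded $(\psi_d)$. Hence good positions satisfy $\Phi_k\le\Phi^*+o(1)$, and bad positions satisfy $\Phi_k\le\Phi^*-\theta$ for a constant $\theta>0$.

By (9), every arc with a bad position now satisfies
$$
E_e-E_e^*\le C_4\sum_{k\in\{s,t,e\},\ k\text{ bad}}(\Phi^*-\Phi_k),
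$$
where $C_4$ does not depend on $\varepsilon$ or $N$. Each position occurs in at most six arc terms. If $6\varepsilon C_4\le1$, these excesses are offset in (6) by the losses $\Phi^*-\Phi_k$ at the bad positions. The inactive terms are nonpositive, and $\sum_eE_e^*\le E^*$. This proves (8).

It remains to turn the weights into counts. Increase $c$ by at most $\varepsilon^2$ to make it rational. This adds the same amount to every weight in step 1 and preserves ME. The change in $L$ is that amount times $\sum_{t,d}\phi(w_{t,d})$. It is nonpositive, and it is $O(\varepsilon^2N)$ at the point used for the lower bound. Taking $\varepsilon\le q^2$, we obtain from (7) and (8)
$$
\frac{\sup L-N\Phi^*}{\varepsilon q\omega}=\operatorname{cut}(\mathcal G)+O(qN)+o(N).\tag{10}
$$
The constant in $O(qN)$ does not depend on $q$ or $\varepsilon$.

Multiply the weights by a common denominator $n_0$, which does not depend on the graph. The resulting sample has $O(N^2)$ observations, and $G^2(\mathrm S\mid\mathrm{OQS}[f])=2n_0\sup L$. Choose $q$ small, then $\varepsilon$ small, and replace $\Phi^*$ and $\omega$ in (10) by sufficiently accurate fixed rationals. Since $G^2(\mathrm S)$ is explicit, a value of $G^2(\mathrm{OQS}[f])$ with error at most one determines $\operatorname{cut}(\mathcal G)$ to any prescribed relative error for all large $N$. The finitely many smaller graphs can be solved directly. We have proved the following theorem.

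**Theorem 4.** *Fix $f$ as in Section 2. Consider samples whose proportions satisfy ME, given as lists of response vectors, with $T$ part of the input.*

*(a) If (C) holds, then $G^2(\mathrm{OQS}[f])=2nK(\mathbf p)$ for every such sample.*

*(b) If (C) fails, there are seven rational scores, depending only on $f$, for which computing $G^2(\mathrm{OQS}[f])$ to within an additive error of one is NP-hard.*

## 7 Concluding remarks with discussions

The decomposition of the S model, and its separability under S, hold for every smooth $f$ with $f''>0$. The extension to all ME tables in the sense of (1) holds exactly under (C). The classical and Pearsonian OQS models give the two bounds in that condition. The Hellinger, reverse Kullback–Leibler and Jensen–Shannon models lie outside it. With these divergences, a significant estimate of $\boldsymbol\beta$ can reflect dependence among responses whose marginal distributions are identical.

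The results have several limitations. Condition (C) concerns all $T$, and a weaker condition may suffice for one table size. For an asymmetric ME table the OQS[$f$] model is misspecified, so Theorem 3 is a statement about robustness. Even under (C), the conditional statistic then has a weighted chi-squared limit in general. Finally, Theorem 4 is a worst-case result for growing $T$ and does not imply that small tables are difficult to fit.

Two questions remain open here. One is the exact range of admissible $f$ for given $r$ and $T$. The other is the complexity of fitting the model to arbitrary data when (C) holds, since Theorem 4(a) covers only data that satisfy ME.
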